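# Steering and Truncating Trajectories: The Exact Cost of Monte Carlo Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reinforcement Learning (RL), returns and policy gradients are usually estimated from a simulator under a budget of $\Lambda$ transitions. At each step, the agent controls which action is played and whether the trajectory is abandoned. We determine the best use of these two controls in every environment, with no Markov assumption. For returns and gradients, the optimal local mean squared error is $(C+o(1))/\Lambda$, where $C$ is given by an explicit convex program. For optimization over a smooth policy class, the optimal loss of return is $(C^\star+o(1))/(2\Lambda)$, where $C^\star$ comes from the same program. The lower bounds cover all adaptive data collection strategies and all estimators. In each problem, one algorithm attains the bound without knowing the environment. We also prove a finite-budget guarantee. Given classes of critics and strategies of log-cardinality $d$, including an accurate critic, the best strategy is matched up to a factor arbitrarily close to one and an additive $\tilde O(dT^2/\Lambda^2)$, where $T$ is the horizon. This additive term is optimal up to logarithms.

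## 1 Introduction

In Reinforcement Learning, the quantities that drive learning, such as the expected return of a policy and its gradient, are commonly estimated by Monte Carlo simulation. These estimates remain valid when the observations are not Markov. Their cost is the number of simulated transitions, which is customarily divided among on-policy trajectories of equal length.

Poiani et al. (2023a) questioned this custom. They chose a schedule of trajectory lengths to minimize a confidence bound for a particular estimator, and found empirically that it improves policy optimization. They left open how to adapt to the problem at hand and how to exploit value functions. Poiani et al. (2023b) then made the schedule adaptive. A separate line of work keeps the length fixed and optimizes the behavior policy (Appendix A).

A simulator offers both controls at every step, and the data need not be fed to any prescribed estimator. So, *in a given environment, how accurate an estimate, and how good a policy, can $\Lambda$ transitions buy when the agent may spend them as it likes?*

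**Contributions and Outline.** After the background (Section 2), we describe a data collection strategy by a *plan*, which records how heavily each history is sampled (Section 3). We prove that the smallest product of cost and variance over plans is the exact local minimax constant among all algorithms (Theorem 3.3). Even the best length schedule, paired with the best estimator, can miss this constant by an arbitrarily large factor (Example 3.4).

We then show that two batches of trajectories suffice to learn and run a nearly optimal plan (Theorem 3.5). The overhead does not depend on the number of states or actions, or on how far the plan departs from the reference policy. It is optimal up to logarithms (Proposition 3.6). The proof combines a variance bound in which critic errors do not accumulate over the horizon with a test that learns the critic in the norm this bound requires.

Finally, Section 4 gives the exact constant for policy optimization (Theorem 4.1). All proofs are in Appendix B.

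## 2 Preliminaries

**Environments.** Fix a horizon $T$, a finite action set and a standard Borel observation space. The history $h_0$ is empty. At step $t<T$, an action $a_t$ is played, and we write $z_t=(h_t,a_t)$. The environment draws an observation $x_{t+1}\sim P(\cdot\mid z_t)$, which includes the reward $r_t$, and $h_{t+1}=(z_t,x_{t+1})$. This covers fully and partially observed Markov Decision Processes (MDPs). A random initial state takes one dummy step.

We fix a known *reference policy* with $\pi(a\mid h)>0$. The symbol $\mathbb E$, applied to a function of one trajectory, denotes expectation under $P$ and $\pi$. Sums over $t$ run from $0$ to $T-1$.

**Targets.** A target is a known bounded function $G(h_T)\in\mathbb R^p$. The goal is to estimate $J(P)=\mathbb EG$ in Euclidean norm. The choice $G=\sum_t\gamma^tr_t$ gives the expected return of $\pi$. The choice
$$G_\theta=\Big(\prod_t\frac{\pi_\theta(a_t\mid h_t)}{\pi(a_t\mid h_t)}\Big)\sum_t\gamma^tr_t \tag{1}$$
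gives that of another policy $\pi_\theta$, and $\nabla_\theta G_\theta$ gives the policy gradient.

**Critics.** A critic is a bounded function $q(z_t)\in\mathbb R^p$. Put $\bar q(h_t)=\sum_a\pi(a\mid h_t)q(h_t,a)$ for $t<T$, and $\bar q(h_T)=G$. Its temporal differences are $\delta_t^q=\bar q(h_{t+1})-q(z_t)$.

The true critic is $Q(z_t)=\mathbb E[G\mid z_t]$. We write $\delta_t=\delta_t^Q$ and $\sigma_t^2=\mathbb E[\|\delta_t\|^2\mid z_t]$. Note that $\mathbb E[\delta_t\mid z_t]=0$ and $\sum_t\mathbb E\sigma_t^2\le\mathbb E\|G\|^2$.

The *path* of $q$ is $y^q=(y_0,\dots,y_{2T})$, where $y_{2t}=\bar q(h_t)$ and $y_{2t+1}=q(z_t)$. For $e=y^q-y^{q'}$ and $\Delta e_j=e_{j+1}-e_j$, define
$$D(q,q')=\max_j\|e_j\|^2+\sum_{j<2T}\|\Delta e_j\|^2 .$$
Its square root is a norm of $e$.

**Algorithms.** In each of at most $\Lambda$ rounds, an algorithm selects a new or unfinished trajectory, plays an action in it, and sees the next observation. Its choices may be randomized and may depend on all past data. It can therefore abandon, pause and interleave trajectories. It cannot duplicate one.

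**Local Risk.** Let $U_\rho(P)$ be the set of environments whose kernels have densities in $[1-\rho,1+\rho]$ with respect to those of $P$. Given an algorithm and a loss, define
$$\underline{\mathcal R}(P)=\lim_{\rho\downarrow0}\ \liminf_{\Lambda\to\infty}\ \Lambda\sup_{P'\in U_\rho(P)}\big(\text{expected loss in }P'\text{ with budget }\Lambda\big).$$
Define $\overline{\mathcal R}(P)$ likewise with $\limsup$. The neighborhood rules out algorithms that merely guess the answer for $P$.

## 3 Steering and Truncating Trajectories in Monte Carlo Evaluation

A length schedule specifies a number of samples for each time step. We let this number depend on the history and the action.

**Definition 3.1 (Plan).** A plan is a sequence of functions $n_t=n(z_t)\ge0$ such that
$$\sum_a\pi(a\mid h_t)\,n(h_t,a)\le n_{t-1}\qquad(1\le t<T).$$
With the convention $0/0=0$, its cost and variance are
$$B(n)=\mathbb E\sum_tn_t,\qquad V(n)=\mathbb E\sum_t\frac{\sigma_t^2}{n_t}.$$

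Plans form a convex cone that contains the nonnegative constants. If $n$ is a plan and $N>0$, then $\min(n,N)$ is a plan.

To *run* a nonzero plan, start $n_{-1}:=\lceil\mathbb En_0\rceil$ independent trajectories. At $h_t$, play $a$ with probability $\pi(a\mid h_t)n(h_t,a)/n_{t-1}$, and stop with the remaining probability. The expected sum of $f(z_t)$ over all simulated transitions is then $\mathbb E\sum_tn_tf(z_t)$, so the expected cost is $B(n)$. We use the doubly robust estimator (Robins et al., 1994; Jiang and Li, 2016) in the form
$$\hat J(q,n)=\bar q(h_0)+\sum_{\text{simulated transitions}}\frac{\delta_t^q}{n_t}. \tag{2}$$

**Proposition 3.2.** *Let $n$ be a bounded plan with $n\ge m>0$. For every critic $q$, the estimator (2) is unbiased, and its mean squared error is at most*
$$V(n)+\frac2m\,\mathbb E\,D(q,Q).$$

A step-by-step bound would charge a persistent critic error $T$ times. Here it is charged once.

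### 3.1 The Exact Cost of Evaluation

Define
$$C(P,G)=\inf_{n:\,B(n)>0}B(n)V(n)=\frac14\Big(\inf_n\,[B(n)+V(n)]\Big)^2. \tag{3}$$
The two expressions agree by rescaling $n$, and the second is a convex program.

For comparison, consider three restricted classes of algorithms, each with its own cone of plans.

| Class | Restriction on the algorithm | Restriction on the plan |
|---|---|---|
| Schedules | Actions follow $\pi$, and each length is set before its trajectory starts | $n_t$ is deterministic |
| On-policy | Actions follow $\pi$ | $n_t$ does not depend on $a_t$ |
| Full-length | Every started trajectory is completed | Equality in Definition 3.1 |

The first class contains the on-policy methods of Poiani et al. (2023a,b).

**Theorem 3.3.** *Consider the loss $\|\hat J-J\|^2$.*

1. *Every algorithm satisfies $\underline{\mathcal R}(P)\ge C(P,G)$ for every $P$. For an algorithm in a restricted class, the bound holds with (3) restricted to the corresponding cone.*
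2. *There is one algorithm that satisfies $\overline{\mathcal R}(P)\le C(P,G)$ for every $P$.*

Thus, to first order, neither interleaving trajectories nor using another estimator can improve on running one good plan with (2).

For finite observation spaces, (3) can be solved by backward induction. Set $\psi_{h_T}=0$ and
$$\psi_h(x)=\inf\Big\{\sum_a\pi(a\mid h)\Big(x_a+\frac{\sigma^2(h,a)}{x_a}+\mathbb E[\psi_{h'}(x_a)\mid h,a]\Big):\ x_a\ge0,\ \sum_a\pi(a\mid h)x_a\le x\Big\},$$
where $h'$ is the next history. Then $2\sqrt C=\inf_x\psi_{h_0}(x)$, because distinct subtrees are uncoupled once the $x_a$ are fixed.

Poiani et al. (2023a) suggest that full-length trajectories are preferable when the reward arrives only at the end. The next example confirms this among schedules, and shows that it can fail badly beyond them.

**Example 3.4.** Let $T\ge2$. The first action is $a^\star$ with probability $\alpha$ under $\pi$. After $a^\star$, with probability $1/T$, the first observation announces a corridor. The last step of the corridor draws $G=\pm1$ with a fair coin. In all other cases $G=0$. Thus $\sigma^2=1$ at the end of the corridor and $\sigma^2=0$ elsewhere.

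- A schedule has $B\ge Tn_{T-1}$ and $V=\alpha/(Tn_{T-1})$. The best constant is $\alpha$, attained by uniform lengths.
- An on-policy plan has $B\ge n_0$ and $V\ge\alpha/(Tn_0)$. Its constant is at least $\alpha/T$.
- A full-length plan with $x=n(h_0,a^\star)$ has $B\ge T\alpha x$ and $V\ge\alpha/(Tx)$. Its constant is at least $\alpha^2$.

Always playing $a^\star$, and continuing only in the corridor, gives $C\le2\alpha^2/T$. The gains from the two controls multiply.

### 3.2 Learning the Plan with a Finite Budget

Theorem 3.3 does not say how large the budget must be. We now quantify this under function approximation.

Scale the target so that $\|G\|\le1$. Let $\mathcal Q$ be a finite class of critics with values in the unit ball. Let $\mathcal N$ be a finite class of plans with $\mathbb En_0=1$, that is, of behavior policies that may also stop. For $\Lambda\ge2$ and $\eta\in(0,1/10]$, set
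$$d=\log(|\mathcal Q||\mathcal N|\Lambda),\qquad m=\Big\lfloor\frac{\eta\Lambda}{T}\Big\rfloor,\qquad R=9\lceil3\log_2\Lambda\rceil,\qquad N=\frac{\eta^2m\Lambda}{6Td}.$$

We compare critics through the following statistic. For $e=y^q-y^{q'}$, let $e_j^*=\max_{i\le j}\|e_i\|$ and
$$w_j=2\Big(e_j+e_j^*\frac{e_j}{\|e_j\|}\Big),\qquad X(q,q')=-\sum_{j<2T}\langle w_j,\Delta y_j^q\rangle, \tag{4}$$
with $w_j=0$ if $e_j=0$. The path of $Q$ is a martingale, so $X(Q,q')$ has mean zero. A large average of $X(q,q')$ is therefore evidence against $q$.

**Algorithm 1.** If $m=0$, return $0$. Otherwise proceed as follows.

1. *Freeze the critics.* For each $q\in\mathcal Q$, at the first $t$ with $\sum_{j\le2t}\|\Delta y^q_j\|^2>3R$, redefine $q(z_s)=q(z_t)$ for all $s>t$.
2. *Collect a pilot.* Simulate $m$ full trajectories under $\pi$. Write $\hat{\mathbb E}$ for their empirical mean.
3. *Choose a critic.* Let $\hat q$ minimize $\max_{q'}\hat{\mathbb E}[X(q,q')-\frac12D(q,q')]$, where $q,q'$ range over the frozen critics.
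4. *Choose a plan.* The candidates are $n'=m+\min(\lambda n,N)$, with $n\in\mathcal N$ and $\lambda\in\{0,\dots,\Lambda\}$. Call one *admissible* if $\hat{\mathbb E}\sum_t(n'_t-m)\le(1-5\eta)\Lambda$. Let $\hat n$ minimize $\hat{\mathbb E}\sum_t\|\delta_t^{\hat q}\|^2/n'_t$ over the admissible candidates.
5. *Estimate.* Run $\hat n$ and return the projection of $\hat J(\hat q,\hat n)$ onto the unit ball. If the budget runs out first, return $0$.

**Theorem 3.5.** *Suppose that some $q^\star\in\mathcal Q$ is uniformly within $1/\Lambda$ of $Q$. Algorithm 1 uses at most $\Lambda$ transitions. For an absolute constant $c$, its mean squared error is at most*
$$(1+c\eta)\,\frac{\min_{n\in\mathcal N}B(n)V(n)}{\Lambda}+c\,\frac{d\,T^2\log\Lambda}{\eta^4\Lambda^2}.$$

If $\mathcal N$ contains a plan within a factor $1+\eta$ of (3), then root mean squared error $\epsilon$ is reached with
$$\Lambda=(1+O(\eta))\frac{C(P,G)}{\epsilon^2}+\tilde O\Big(\frac{T\sqrt d}{\eta^2\epsilon}\Big).$$
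No overlap between the plans and $\pi$ is assumed. Both batches can be simulated in parallel.

The second term cannot be removed, even if the first is inflated by a large constant.

**Proposition 3.6.** *Let $S\ge1$ and $2\le L\le T$ be integers, and let $\Lambda\ge LST/16$. There are classes with $|\mathcal Q||\mathcal N|\le(2L^2)^S$ and a family of environments whose true critics lie in $\mathcal Q$, with the following property. Every algorithm has, in some member of the family, mean squared error at least*
$$\frac L{128}\cdot\frac{\min_{n\in\mathcal N}B(n)V(n)}{\Lambda}+\frac{ST^2}{1024\,\Lambda^2}.$$

### 3.3 Discussion

The neighborhoods $U_\rho(P)$ contain non-Markov environments even when $P$ is an MDP. This is the natural benchmark for Monte Carlo methods, which do not rely on the Markov property. An agent that is promised this property can pool visits to the same state and may do better.

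Our guarantees count transitions, not computation. Algorithm 1 enumerates its classes, and we do not claim an efficient implementation for large ones.

## 4 Steering and Truncating Trajectories in Policy Optimization

We now ask how good a policy the budget can buy. Let $\Theta\subset\mathbb R^p$ be compact and convex, and let $J_P(\theta)=\mathbb EG_\theta$. Assume that $G_\theta$ is three times continuously differentiable in $\theta$, and that it and these derivatives are uniformly bounded. This holds for (1) with bounded rewards, softmax policies with bounded features, and uniform $\pi$. A smooth regularizer may be included in $G_\theta$.

An algorithm returns $\hat\theta\in\Theta$ and suffers the loss $\max_\theta J_P(\theta)-J_P(\hat\theta)$. Call $P$ *regular* if $J_P$ has a unique maximizer $\theta^\star$, this maximizer is interior, and $A=-\nabla^2J_P(\theta^\star)$ is positive definite. For such $P$, set
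$$C^\star(P)=C\big(P,\ A^{-1/2}\nabla G_{\theta^\star}\big).$$

**Theorem 4.1.** *Every algorithm satisfies $\underline{\mathcal R}(P)\ge\frac12C^\star(P)$ for every regular $P$. There is one algorithm that satisfies $\overline{\mathcal R}(P)\le\frac12C^\star(P)$ for every regular $P$.*

The optimal algorithm locates $\theta^\star$ roughly, using a vanishing fraction of the budget. It spends the remainder on one optimally planned gradient estimate and takes one Newton step.

The theorem also identifies which noise matters. For the family (1), let $\omega_t(\theta)=\prod_{s\le t}\pi_\theta(a_s\mid h_s)/\pi(a_s\mid h_s)$, and let $\delta_t(\theta)$ be the true temporal difference of the return under $\pi_\theta$. Conditioning in (1) shows that the temporal difference entering $C^\star$ is
$$A^{-1/2}\,\nabla_\theta\big[\omega_t(\theta)\,\delta_t(\theta)\big]_{\theta=\theta^\star}.$$
A plan for optimization must therefore account for the accumulated score and for the curvature of the objective. A schedule designed to estimate the return sees neither.

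## 5 Conclusions and Future Works

We determined the exact first-order cost of evaluating and optimizing policies when the agent controls both actions and resets. One convex program gives the answer in every environment. For returns and gradients, the cost of learning the plan is also determined up to logarithms.

Natural next steps are a finite-budget version of Theorem 4.1, efficient implementations of Algorithm 1, continuous action spaces, and simulators that can copy their state.

## Appendix A. Related Works

The product of cost and variance is a classical measure of simulation efficiency (Glynn and Whitt, 1992). Rhee and Glynn (2015), Kahalé (2017) and Cui et al. (2018) optimize it over truncation laws that are independent of the path. In RL, Poiani et al. (2023a,b) optimize length schedules for a fixed estimator.

Path-dependent truncation has been studied more recently. Feldman and Romano (2026) learn continuation probabilities from a fully observed pilot, with guarantees on coverage and expected cost. Chae et al. (2026) optimize nested annotation probabilities for logged trajectories by backward induction. Their program is closely related to the on-policy restriction of (3), and we claim no novelty for that restricted program.

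Behavior policies for full-length trajectories are optimized by Hanna et al. (2017), Mukherjee et al. (2022), Li et al. (2023) and Liu et al. (2025), and for gradients by Papini et al. (2024). Efficiency bounds under a fixed behavior policy appear in Jiang and Li (2016) and Kallus and Uehara (2020). Armstrong (2022) proves efficiency bounds over adaptive designs for one-step experiments.

For optimization, Duchi and Ruan (2021) give local minimax results under a fixed sampling distribution, and Cesani et al. (2026) study the worst-case trajectory complexity of policy gradients. To our knowledge, no earlier work gives the exact constant over all ways of choosing actions and resets, for evaluation or for optimization, or the optimal cost of learning such a strategy.

Several of our tools are borrowed. The floor $m$ is a defensive mixture (Hesterberg, 1995). The first part of the weight in (4) uses the link between temporal differences and Dirichlet norms (Ollivier, 2018). The second comes from the pathwise form of Doob's inequality (Acciaio et al., 2013). Selecting a value function by pairwise tests appears in Xie and Jiang (2021). The Newton step in Section 4 is Le Cam's one-step method.

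## Appendix B. Proofs and Derivations

### B.1 Proof of Proposition 3.2

Write $f_t=\bar q(h_t)-\bar Q(h_t)$ and $g_t=q(z_t)-Q(z_t)$. Then $f_T=0$ and $\mathbb E[g_t\mid h_t]=f_t$. Since $J=\bar Q(h_0)$, the error $\hat J-J$ is the sum, over the $n_{-1}$ trajectories, of
$$\sum_{t<\tau}\frac{\delta_t}{n_t}+\sum_t\mathbf 1\{\tau\ge t\}\Big(\frac{f_t}{n_{t-1}}-\mathbf 1\{\tau>t\}\frac{g_t}{n_t}\Big),$$
where $\tau$ is the length of the trajectory. Each term of the first sum is centered given the past and the action. Each term of the second is centered given the past before the action. Hence $\hat J$ is unbiased and all the terms are orthogonal. With $b_t=1/n_t\le1/m$, the mean squared error equals $V(n)+W$, where
$$W=\sum_t\mathbb E\big[\|g_t\|^2b_t-\|f_t\|^2b_{t-1}\big].$$

Put $u_t=g_t-f_t$ and $k_t=b_t-b_{t-1}$. Since $\mathbb E[u_t\mid h_t]=0$,
$$W=\sum_t\mathbb E\big[\|f_t\|^2k_t+2\langle f_t,u_t\rangle k_t+\|u_t\|^2b_t\big]\le\sum_t\mathbb E\Big[\|f_t\|^2(k_t+mk_t^2)+\frac2m\|u_t\|^2\Big].$$

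The plan constraint and Jensen's inequality give $\mathbb E[k_t\mid h_t]\ge0$. Therefore $\mathbb E[k_t^2\mid h_t]\le\mathbb E[b_t^2-b_{t-1}^2\mid h_t]$. Setting $\beta_t=b_t+mb_t^2\in[0,2/m]$, we obtain
$$0\le\mathbb E[k_t+mk_t^2\mid h_t]\le\mathbb E[\beta_t-\beta_{t-1}\mid h_t].$$
Let $F_t=\max_{s\le t}\|f_s\|^2$ and $F_{-1}=0$. Summation by parts gives
$$\sum_t\mathbb E\big[\|f_t\|^2(k_t+mk_t^2)\big]\le\mathbb E\sum_tF_t(\beta_t-\beta_{t-1})=\mathbb E\sum_t(F_t-F_{t-1})(\beta_{T-1}-\beta_{t-1})\le\frac2m\mathbb EF_{T-1}.$$
Finally, $F_{T-1}+\sum_t\|u_t\|^2\le D(q,Q)$. ∎

### B.2 Proof of Theorem 3.3, Part 1

Let $\mathcal C$ be the cone of all plans or one of the three restricted cones, and let $C$ be its constant. We identify plans that agree almost surely. This is harmless: since $\pi>0$ on a finite action set, null sets under $\pi$ are null under every strategy. Each cone is convex, contains the nonnegative constants, and is closed under finite almost sure limits.

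**Lemma B.1.** *For every $\kappa>0$ there are environments $P_u\in U_{O(\|u\|)}(P)$, indexed by small $u\in\mathbb R^p$, with the following properties. Their trajectory densities relative to $P$ are polynomials in $u$ with bounded coefficients. Moreover, let $\varphi$ be any $C^1$ map with $\varphi'(0)=\partial_uJ(P_u)|_{u=0}$. Then, for every small $r>0$ and every algorithm in the class,*
$$\liminf_{\Lambda\to\infty}\ \Lambda\sup_{\|u\|\le r}\mathbb E_u\|\hat\varphi-\varphi(u)\|^2\ge\big(\sqrt C-\kappa T/2\big)_+^2,$$
*where $\mathbb E_u$ refers to a run of the algorithm in $P_u$.*

*Proof.* We construct a perturbation about which no strategy gains more than one unit of information per transition, on average.

*Step 1: a dual certificate.* Minimize $B(n)+V(n+\kappa)$ over $\mathcal C$. A minimizing sequence is bounded in $L^1$. By the theorem of Komlós (1967), such a sequence has a subsequence whose Cesàro means converge almost surely. By convexity and Fatou's lemma, the limit $n$ is a minimizer.

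Put $i_t=\sigma_t^2/(n_t+\kappa)^2$, which is bounded. Differentiate the objective along $n+\lambda n'$ and along $(1-\lambda)n$ at $\lambda=0^+$. This gives
$$\mathbb E\sum_tn'_t\,i_t\le B(n')\quad\text{for all }n'\in\mathcal C,\qquad\text{with equality for }n'=n. \tag{5}$$
Let $\beta=V(n+\kappa)$. The equality in (5) implies $\beta\ge B(n)$. Therefore
$$2\sqrt C\le B(n+\kappa)+V(n+\kappa)\le2\beta+\kappa T. \tag{6}$$

*Step 2: the perturbation.* Let $\xi_t=\delta_t/(n_t+\kappa)$, which is bounded and centered given $z_t$. Define
$$P_u(dx_{t+1}\mid z_t)=(1+\langle u,\xi_t\rangle)\,P(dx_{t+1}\mid z_t).$$
Then $\varphi'(0)=\sum_t\mathbb E[G\xi_t^\top]=\sum_t\mathbb E[\delta_t\xi_t^\top]$, whose trace is $\beta$.

*Step 3: the information.* Suppose that $|\langle u,\xi_t\rangle|\le\rho<1$ everywhere. The likelihood of the transcript is the product of the factors $1+\langle u,\xi_t\rangle$ over all simulated transitions. Its score is a sum of martingale differences. Hence the Fisher information satisfies
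$$\operatorname{tr}I(u)\le\frac1{1-\rho}\,\mathbb E_u\sum_{\text{simulated transitions}}i_t.$$

Give each trajectory its own independent source of randomness. In the two classes that follow $\pi$, this source also supplies the action draws. Fix one trajectory, and condition on the algorithm's seed and on all other sources. The algorithm's treatment of this trajectory is now a strategy that depends only on the trajectory's own history.

Relative to $\pi$, the visitation density of this strategy is a plan $n'\in\mathcal C$. So, if the strategy is run in $P$, (5) says that the expectation of $\sum_{t<\tau}i_t$ is at most the expected length $\tau$. The density of its law in $P_u$, relative to its law in $P$, lies in $[(1-\rho)^T,(1+\rho)^T]$. Changing measure on both sides, removing the conditioning and summing over trajectories, we get
$$\operatorname{tr}I(u)\le\frac{(1+\rho)^T}{(1-\rho)^{T+1}}\,\Lambda. \tag{7}$$

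*Step 4: conclusion.* Let $\nu$ be a product of squared-cosine densities on a small cube centered at $0$. The multivariate van Trees inequality (Gill and Levit, 1995) states that
$$\int\mathbb E_u\|\hat\varphi-\varphi(u)\|^2\,\nu(u)\,du\ \ge\ \frac{\big(\int\operatorname{tr}\varphi'(u)\,\nu(u)\,du\big)^2}{\int\operatorname{tr}I(u)\,\nu(u)\,du+\int\|\nabla\nu\|^2/\nu\,du}.$$
It applies because the likelihood is a positive polynomial with bounded coefficients and $\nu$ vanishes on the boundary of the cube. Multiply by $\Lambda$, use (7), let $\Lambda\to\infty$, and then shrink the cube. The limit is $\beta^2$, and (6) finishes the proof. ∎

Part 1 follows by taking $\varphi(u)=J(P_u)$ and letting $\kappa\downarrow0$.

### B.3 Proof of Theorem 3.3, Part 2

**Lemma B.2.** *There is an algorithm, with inputs $\Lambda$, $\pi$ and the target, that has the following property. Suppose that $\Lambda\to\infty$ along any sequence, that $P_\Lambda\in U_{o(1)}(P)$, and that $G_\Lambda\to G$ uniformly. Then its mean squared error on $(P_\Lambda,G_\Lambda)$ is at most $(C(P,G)+o(1))/\Lambda$.*

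*Proof.* We first build a countable list of pairs $(q^i,n^i)$ that does not depend on $P$ or $G$.

Replacing $n$ by $\kappa+\min(n,N)$ adds at most $\kappa T$ to $B$ and at most $\mathbb E\|G\|^2/N$ to $V$. So (3) may be restricted to plans that are bounded above and away from zero, normalized by $\mathbb En_0=1$. Such a plan is determined by the ratios $\ell_t=n_t/n_{t-1}$, which lie in $[1/k,k]$ for some integer $k$.

Consider rational-valued simple functions over a countable generating algebra of the history space. They are dense in probability under every law. Approximate $\ell_t$ by such a function $\tilde\ell_t$ with values in $[1/k,k]$. Divide it by $\max\{1,\sum_a\pi(a\mid h_t)\tilde\ell_t(h_t,a)\}$ for $t\ge1$, and by $\mathbb E\tilde\ell_0$ for $t=0$. The products of the resulting ratios are plans. They converge to $n$ in probability, with uniform upper and positive lower bounds. Likewise, approximate $Q$ boundedly by simple critics, so that $\mathbb ED(q,Q)\to0$.

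List all pairs of these simple forms. Let $Z_i$ be the one-trajectory estimator (2) for pair $i$, with variance $s_i^2$ and expected cost $B_i\in[1,T]$. By Proposition 3.2 and bounded convergence,
$$\inf_iB_is_i^2\le C(P,G)\qquad\text{for all }P,G. \tag{8}$$
By inserting copies of the pair $(0,1)$, we may assume that $\|q^i\|\le i$ and $n^i\ge1/i$.

The algorithm runs each pair $i\le\log\Lambda$ on $\lceil\sqrt\Lambda\rceil$ trajectories and forms empirical estimates $\hat B_i,\hat s_i^2$. It selects the pair that minimizes $\hat B_i\hat s_i^2$. It then averages $\lfloor(1-\Lambda^{-1/10})\Lambda/\hat B_i\rfloor$ fresh copies of $Z_i$, returning $0$ if the budget runs out.

All these $Z_i$ are $O(\log^2\Lambda)$. By Hoeffding's inequality, except with probability $O(\Lambda^{-2})$, all the estimates are within $\Lambda^{-1/8}$ of their true values. Given such estimates, the budget runs out with probability $O(\Lambda^{-2})$. Hence $\Lambda$ times the mean squared error is at most
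$$(1+o(1))\min_{i\le\log\Lambda}B_is_i^2+o(1),$$
where $B_i$ and $s_i^2$ are computed for $(P_\Lambda,G_\Lambda)$. For each fixed $i$, they converge to their values for $(P,G)$. Now apply (8). ∎

If $\overline{\mathcal R}(P)>C(P,G)$, a diagonal choice of budgets and environments contradicts the lemma with $G_\Lambda=G$. This proves Part 2.

### B.4 Proof of Theorem 3.5

Below, $c$ denotes absolute constants that may change from line to line. If $m=0$, the bound is trivial. So assume $m\ge1$, which gives $\Lambda\ge10T$ and $m\ge\eta\Lambda/(2T)$.

**Lemma B.3.** *On every trajectory, $X(q,q')+X(q',q)\ge D(q,q')$.*

*Proof.* The weights (4) are odd in $e$, so the left side equals $-\sum_j\langle w_j,\Delta e_j\rangle$. Both paths end at $G$, so $e_{2T}=0$. Expanding squares gives
$$-2\sum_j\langle e_j,\Delta e_j\rangle=\|e_0\|^2+\sum_j\|\Delta e_j\|^2.$$
Next, $\langle e_j/\|e_j\|,\Delta e_j\rangle\le\|e_{j+1}\|-\|e_j\|$. Summing by parts with $e^*_{-1}=0$,
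$$-2\sum_je_j^*\Big\langle\frac{e_j}{\|e_j\|},\Delta e_j\Big\rangle\ge2\sum_j\|e_j\|(e_j^*-e_{j-1}^*)=2\sum_je_j^*(e_j^*-e_{j-1}^*)\ge\max_j\|e_j\|^2.$$
The equality holds because $e^*$ increases only when $\|e_j\|=e_j^*$. Add the two displays. ∎

*Step 1: freezing is harmless.* Each squared increment of a path is at most $4$. So every frozen critic satisfies $\sum_j\|\Delta y_j^q\|^2\le3R+12\le4R$, and any two frozen critics satisfy $D\le17R$.

The path $Y=y^Q$ is a martingale in the unit ball. Let $\Gamma$ be the sum of its squared increments and of their conditional expectations. Each step adds at most $5$ to this sum. From any stopping time, the expected remainder is at most $2$, so the remainder exceeds $4$ with conditional probability at most $1/2$. Iterating gives $\Pr(\Gamma>9k)\le2^{-k}$.

Call a trajectory *calm* if $\Gamma\le R$. This fails with probability at most $\Lambda^{-3}$. On a calm trajectory, the squared increments of the original $q^\star$ sum to at most $2R+16T/\Lambda^2\le3R$. Freezing therefore leaves its path unchanged, and within $1/\Lambda$ of $Y$. From now on all critics in $\mathcal Q$ are frozen. Splitting on calmness,
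$$\mathbb ED(q^\star,Q)\le\frac{1+8T}{\Lambda^2}+\frac{4+32T}{\Lambda^3}\le\frac cm. \tag{9}$$

*Step 2: a good event for the pilot.* For a fixed function $f$ with values in $[0,b]$, Bernstein's inequality gives, except with probability $2e^{-3d}$,
$$|\hat{\mathbb E}f-\mathbb Ef|\le\eta\,\mathbb Ef+\frac{6bd}{\eta m}. \tag{10}$$
Apply this, for every critic $q$ and candidate $n'$, to the following functions:

- $D(q,q^\star)$, with $b=17R$;
- $\sum_t(n'_t-m)$, with $b=NT$;
- $\sum_t\|\delta_t^q\|^2/n'_t$, with $b=4R/m$.

There are at most $5e^d$ such functions.

Let $X^\circ(q)$ be $X(q^\star,q)$ with $\Delta y^{q^\star}$ replaced by $\Delta Y$ and the weights unchanged. Since $\|w_j\|\le4e_j^*\le8$, it is a sum of martingale differences bounded by $16$. Let $v(q)$ be the sum of their conditional variances. On calm trajectories,
$$v(q)\le16R\,D(q^\star,q),\qquad|X(q^\star,q)-X^\circ(q)|\le32T/\Lambda\le4/m.$$

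Take $s=1/(64R)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\exp(sX^\circ-s^2v)\le1$. So $\hat{\mathbb E}X^\circ\le s\,\hat{\mathbb E}v+3d/(sm)$, except with probability $e^{-3d}$.

By a union bound, except with probability $c/\Lambda^2$, all pilot trajectories are calm, all the instances of (10) hold, and
$$\hat{\mathbb E}X(q^\star,q)\le\tfrac14\hat{\mathbb E}D(q^\star,q)+\zeta\quad\text{for all }q,\qquad\zeta=\frac{200Rd}m. \tag{11}$$
Fix a pilot in this event.

*Step 3: the critic.* By (11), the criterion for choosing the critic is at most $\zeta$ at $q^\star$, and hence at $\hat q$. By Lemma B.3 and (11), with $D=D(\hat q,q^\star)$,
$$\zeta\ge\hat{\mathbb E}\big[X(\hat q,q^\star)-\tfrac12D\big]\ge\hat{\mathbb E}\big[\tfrac12D-X(q^\star,\hat q)\big]\ge\tfrac14\hat{\mathbb E}D-\zeta.$$
Thus $\hat{\mathbb E}D\le8\zeta$. Combining this with (10), (9) and the triangle inequality,
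$$\mathbb ED(\hat q,Q)\le\frac{cRd}{\eta m}. \tag{12}$$

*Step 4: the plan.* For the cost functions, the last term of (10) equals $\eta\Lambda$. Hence every admissible candidate satisfies
$$B(n')\le mT+\frac{1-4\eta}{1-\eta}\Lambda\le(1-2\eta)\Lambda. \tag{13}$$

Fix $n\in\mathcal N$, and note that $1\le B(n)\le T\le\eta\Lambda$. Take
$$\lambda=\Big\lfloor\frac{(1-7\eta)\Lambda}{B(n)}\Big\rfloor\ge\frac{(1-8\eta)\Lambda}{B(n)}.$$
By (10), the candidate $n^\circ=m+\min(\lambda n,N)$ is admissible. Moreover,
$$V(n^\circ)\le\frac{V(n)}\lambda+\frac1N\le\frac{B(n)V(n)}{(1-8\eta)\Lambda}+\frac{6d}{\eta m^2}. \tag{14}$$

Let $\tilde V(n')=\mathbb E\sum_t\|\delta_t^{\hat q}\|^2/n'_t$. Since $n'\ge m$, Minkowski's inequality gives
$$\big|\tilde V(n')^{1/2}-V(n')^{1/2}\big|\le\big(\mathbb ED(\hat q,Q)/m\big)^{1/2}.$$
By (12), each of $V$ and $\tilde V$ is at most $1+\eta$ times the other, plus $cRd/(\eta m)^2$. Since $\hat n$ minimizes the empirical version of $\tilde V$, (10) yields
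$$V(\hat n)\le(1+c\eta)V(n^\circ)+\frac{cRd}{\eta^2m^2}. \tag{15}$$

*Step 5: the estimate.* Suppose first that $\hat n$ is run to completion. Proposition 3.2 and (12), (14), (15) bound the mean squared error by
$$(1+c\eta)\frac{B(n)V(n)}\Lambda+\frac{cRd}{\eta^2m^2},$$
which has the claimed form. Projection does not increase the error.

The pilot leaves at least $(1-\eta)\Lambda$ transitions. The lengths in the second batch are independent and at most $T$. By (13) and Bernstein's inequality, the budget runs out with probability at most
$$\exp\big(-\eta^2\Lambda/(3T)\big)\le\frac{cT^2}{\eta^4\Lambda^2}.$$
On this event, and on a bad pilot, the squared error is at most $4$. Adding these contributions proves the theorem. ∎

### B.5 Proof of Proposition 3.6

There is a single action. An environment is indexed by cells $c_1,\dots,c_S\in\{1,\dots,L\}$ and signs $s_1,\dots,s_S\in\{\pm1\}$. The first observation is a uniform pair $(j,c)$ of a block and a cell. Intermediate observations are blank, and the last one is $G$. If $c=c_j$, then $G=s_j$ with probability $v=LST/(16\Lambda)\le1$. In all other cases $G=0$. Thus
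$$J=\frac{T}{16\Lambda}\sum_js_j.$$

Let $\mathcal Q$ consist of the $(2L)^S$ true critics. Let $\mathcal N$ consist of the $L^S$ plans with $n_0=1$ and $n_t=\mathbf 1\{c=c_j\}$ for $t\ge1$. The correct plan has $B\le2T/L$ and $V=\operatorname{Var}G\le v/L$. Hence
$$\frac{BV}{\Lambda}\le\frac{ST^2}{8L\Lambda^2}. \tag{16}$$

Draw the cells and signs independently and uniformly. Any algorithm completes at most $\Lambda/T$ trajectories. So at most $S/4$ blocks have more than $r=4\Lambda/(ST)$ completed trajectories.

Fix a block $j$. Couple the run with one in which block $j$ always returns $0$. The two runs agree until the first nonzero return in that block. In the modified run, the completed trajectories are chosen independently of $c_j$ and of the final coins of block $j$. Therefore, in the true run, a nonzero return occurs among the first $\lfloor r\rfloor$ completions in block $j$ with probability at most $rv/L=1/4$.

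It follows that, in expectation, at least $S/2$ blocks show no nonzero return. Given the transcript, their signs remain independent and uniform. The Bayes risk is thus at least
$$\frac S2\Big(\frac{T}{16\Lambda}\Big)^2=\frac{ST^2}{512\Lambda^2}.$$
Apply (16) to one half of this quantity. ∎

### B.6 Proof of Theorem 4.1

Write $\|x\|_A^2=x^\top Ax$ and $G=A^{-1/2}\nabla G_{\theta^\star}$. As $\rho\downarrow0$, the functions $J_{P'}$ for $P'\in U_\rho(P)$ converge uniformly to $J_P$, together with their first three derivatives. Hence, for small $\rho$, each has a unique maximizer. These maximizers tend to $\theta^\star$, and the functions are uniformly strongly concave on a fixed ball around $\theta^\star$.

*Lower bound.* Apply Lemma B.1 to the target $G$, and let $\theta(u)$ maximize $J_{P_u}$. The implicit function theorem, applied to $\nabla J_{P_u}(\theta(u))=0$, shows that $\varphi(u)=A^{1/2}\theta(u)$ is $C^1$, with
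$$\varphi'(0)=A^{-1/2}\,\partial_u\nabla J_{P_u}(\theta^\star)\big|_{u=0}.$$
This is the derivative of the mean of $G$ under $P_u$, as the lemma requires.

Fix $\epsilon\in(0,1/2)$. There are a ball $\mathcal B$ around $\theta^\star$ and a constant $b>0$ such that, for all small $u$, the loss of $\theta$ in $P_u$ is at least $(\frac12-\epsilon)\|\theta-\theta(u)\|_A^2$ on $\mathcal B$ and at least $b$ outside $\mathcal B$. Restrict $u$ further so that $\|\theta^\star-\theta(u)\|_A^2\le b$.

Given the output $\hat\theta$, set $\hat\varphi=A^{1/2}\hat\theta$ if $\hat\theta\in\mathcal B$, and $\hat\varphi=A^{1/2}\theta^\star$ otherwise. In both cases, the loss is at least $(\frac12-\epsilon)\|\hat\varphi-\varphi(u)\|^2$. Apply the lemma and let $\kappa,\epsilon\downarrow0$.

*Upper bound.* The algorithm has three steps.

1. Simulate $\lceil\Lambda^{3/4}\rceil$ full trajectories under $\pi$, and let $\tilde J(\theta)$ be the empirical mean of $G_\theta$. Let $\tilde\theta$ maximize $\tilde J$, and put $\tilde A=-\nabla^2\tilde J(\tilde\theta)$. If $\tilde A$ is not positive definite, return $\tilde\theta$.
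2. Spend the remaining budget on the algorithm of Lemma B.2, with target $\tilde G=\tilde A^{-1/2}\nabla G_{\tilde\theta}$. Call the result $\hat g$.
3. Return the $\|\cdot\|_{\tilde A}$-projection of $\tilde\theta+\tilde A^{-1/2}\hat g$ onto the convex set $\mathcal K=\{\theta\in\Theta:\|\theta-\tilde\theta\|\le\Lambda^{-1/4}\}$.

As in Appendix B.3, it suffices to consider a sequence $P_\Lambda\in U_{o(1)}(P)$. Denote its objectives by $J_\Lambda$ and their maximizers by $\theta_\Lambda$.

Apply Hoeffding's inequality on a $1/\Lambda$-net of $\Theta$. Except with probability $O(\Lambda^{-2})$, the function $\tilde J-J_\Lambda$ and its first two derivatives are uniformly $O(\Lambda^{-1/3})$. The loss is bounded, so the exceptional event is negligible. Fix any sequence of first-step outcomes outside it.

Then $\tilde\theta\to\theta^\star$, so eventually $\nabla\tilde J(\tilde\theta)=0$. Strong concavity gives $\tilde\theta-\theta_\Lambda=O(\Lambda^{-1/3})$, and hence $\tilde A=-\nabla^2J_\Lambda(\theta_\Lambda)+O(\Lambda^{-1/3})$. The mean of $\tilde G$ in $P_\Lambda$ is $g=\tilde A^{-1/2}\nabla J_\Lambda(\tilde\theta)$. Taylor's theorem gives
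$$\tilde\theta+\tilde A^{-1/2}g-\theta_\Lambda=O(\Lambda^{-2/3}).$$
Eventually $\theta_\Lambda\in\mathcal K$, so the projection property yields
$$\|\hat\theta-\theta_\Lambda\|_{\tilde A}\le\|\hat g-g\|+O(\Lambda^{-2/3}).$$

On $\mathcal K$, the loss is at most $(\frac12+o(1))\|\hat\theta-\theta_\Lambda\|_{\tilde A}^2$. Finally, $\tilde G\to G$ uniformly, and the second step has budget $(1-o(1))\Lambda$. By Lemma B.2, the mean squared error of $\hat g$ is at most $(C^\star(P)+o(1))/\Lambda$.

The conditional expected loss is therefore at most $(C^\star(P)+o(1))/(2\Lambda)$. The sequence of first-step outcomes was arbitrary, so this bound is uniform over them, and the theorem follows. ∎
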